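# A Short Proof of the Lower Bound for Interactive Search with Mixed Attributes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Interactive search finds a user's favorite tuple by showing pairs of tuples from a dataset and asking which is better. For linear utilities over categorical and numerical attributes, Wang, Wong and Xie stated a lower bound of $\Omega(s_1+P^2+\log(n-s_1-P^2))$ questions. Here $n$ is the number of tuples, $s_1$ is the cardinality of the first categorical attribute, and $P$ is the product of the other cardinalities. We give a short, self-contained proof of a stronger statement. Whatever the categorical values are, three real-valued numerical attributes can be chosen so that finding the exact favorite takes $n-1$ questions in the worst case. This gives their bound, with constant 1, for all cardinalities and all $n>s_1+P^2$. The proof adapts an idea of Kane, Lovett, Moran and Zhang and rests on one cubic identity.**

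**We also show that three numerical attributes are necessary for this generality. With categorical attributes only, we reprove the $O(s_1+P^2)$ guarantee of algorithm *SP-Tree*, and show that $s_1+P^2$ is the true worst-case order exactly when $P^2=O(s_1)$.**

***Index Terms*—user interaction, categorical attribute, lower bound**

## I. Introduction

Suppose that Bob is choosing a laptop. Some attributes, such as battery life, are *numerical*, and everyone agrees that more is better. Others, such as the brand, are *categorical*, and each buyer orders their values differently. A system can learn Bob's taste by showing him two laptops at a time. Among $n$ laptops, $n-1$ such questions always identify his favorite. One would hope to need far fewer when his utility is linear in a handful of attributes.

Wang, Wong and Xie [1] formalized this task as *Interactive Search with Mixed Attributes (ISM)*. Let $s_i$ be the number of values of the $i$-th categorical attribute, and let $P=\prod_{i\ge2}s_i$. Their Theorem 1 states that on some dataset of $n$ tuples, the number of questions that any algorithm needs is at least a constant times

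$$s_1+P^2+\log_2(n-s_1-P^2). \tag{1}$$

The statement leaves the number of numerical attributes free.

Their proof splits the values of the second attribute into halves, pairs up combinations of values, and counts the resulting tuples. It then asserts that a question on such tuples eliminates only one of them, and imports the logarithmic term from [3]. As written, the construction gives each combination its own value of the first attribute, so it applies only when $P^2=O(s_1)$.

Our starting point is that (1) is defined only for $n>s_1+P^2$, and is then at most $n-1$. So the three terms need no separate treatment. It is enough to make every tuple but one cost a question, and three numerical attributes can do this without help from the categorical ones.

**Contributions.** Throughout, questions show real tuples of the dataset, and the exact favorite must be returned.

- We prove that with three or more numerical attributes, $n-1$ questions can be necessary, whatever the categorical values are (Theorem 1). Bound (1) follows for all cardinalities (Corollary 1). The whole argument is the first three proofs of the Appendix, and it uses no outside result.
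- For categorical attributes only, we give a short proof of the guarantee of *SP-Tree*. It matches the lower bound when $P^2=O(s_1)$. Outside this range, $o(s_1+P^2)$ questions suffice, so the optimality claim of [1, Corollary 1], read as tightness of $s_1+P^2$, needs this restriction (Theorem 2 and Corollary 2).
- With two numerical attributes, we recover (1) up to a constant factor when $P^2=O(s_1)$. We show that it fails for some cardinalities when there are at most two (Theorem 3).

Section II reviews earlier work. Section III defines the problem and presents the lower bound. Sections IV and V treat datasets with no numerical attributes and with few. Section VI concludes, and the Appendix contains all proofs.

## II. Related Work

In the database area, [3] studied interactive search with real tuples and numerical attributes. It gave an $\Omega(\log n)$ lower bound and an optimal binary search for two attributes, both of which we adapt in Section V. [4] showed that an *approximately* best tuple can be found with a number of questions logarithmic in $n$. It also observed that the $n$ standard basis vectors force $\Omega(n)$ questions for the exact problem. That example already yields the order of (1), but it needs $n$ numerical attributes, whereas ours needs three.

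In the machine learning area, the closest work is by Kane, Lovett, Moran and Zhang [2]. They constructed $n$ points in $\mathbb R^3$ whose labels under an unknown half-space cannot be recovered with $o(n)$ label and comparison queries. Their half-spaces each single out one point while giving the same answers to comparisons. We owe to them this idea and the use of geometrically growing scales to realize it. However, their theorem concerns labels. What we add is an explicit cubic that meets the requirements of ISM (positive weights and values in $(0,1]$), is checked in a few lines, and gives the exact count $n-1$. The final step, that every non-winner must lose a comparison, is the classical argument for finding a maximum [6].

In combinatorial optimization, [5] optimizes a linear function over any family $\mathcal F$ of subsets of an $m$-element set with $O(m\log^2m\log|\mathcal F|)$ comparisons. Taking $m=\sum_i s_i$ already shows that (1) cannot hold for all cardinalities on purely categorical data. That bound is often much smaller than ours in Section IV, but its logarithmic factors do not locate the threshold $P^2=O(s_1)$.

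## III. Problem Definition

### A. Terminologies

A dataset $\mathcal D$ consists of $n$ distinct tuples. A tuple $p$ has $d_{cat}\ge1$ categorical values $p_{cat}[i]$ and a vector $p_{num}\in(0,1]^{d_{num}}$ of numerical values. The $i$-th categorical attribute takes $s_i$ values in $\mathcal D$, and $P=\prod_{i=2}^{d_{cat}}s_i$.

As in [1], a *user* is a utility function

$$f(p)=\sum_{i=1}^{d_{cat}}g(p_{cat}[i])+u\cdot p_{num}.$$

Here $g$ assigns a positive number to each categorical value, and $u$ is a nonnegative vector whose entries sum to 1. The last term is absent if $d_{num}=0$. We assume that no two tuples have equal utility. The users in our lower bounds satisfy this, so those bounds remain valid if ties are allowed.

### B. Problem ISM

A *question* shows two tuples of $\mathcal D$, and the user *rejects* the one with lower utility. An algorithm knows $\mathcal D$ and chooses its questions adaptively. It is deterministic, except in the remark in the Appendix.

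**Problem 1 (ISM).** Return the tuple of highest utility, called the *favorite*, for every user.

Let $Q(\mathcal D)$ be the smallest worst-case number of questions of an algorithm that solves ISM on $\mathcal D$.

### C. Lower Bound

**Theorem 1.** *Let $d_{num}\ge3$, and fix the categorical values of $n$ tuples arbitrarily. Their numerical values can be chosen so that $Q(\mathcal D)=n-1$.*

**Corollary 1 (Theorem 1 of [1]).** *For all cardinalities $s_1,\dots,s_{d_{cat}}$, all $n>s_1+P^2$ and all $d_{num}\ge3$, there is a dataset with these parameters such that*

$$Q(\mathcal D)\ge s_1+P^2+\log_2(n-s_1-P^2).$$

The construction is as follows. For $j,k\in\{1,\dots,n\}$, put $t_j=3^{j-n-1}$. Tuple $p_j$ has numerical values

$$(1-t_j,\;\;t_j^2,\;\;1-t_j^3),$$

and user $k$ has $g\equiv1$ and

$$u=\frac{(t_k^2,\;2t_k,\;1)}{(1+t_k)^2}.$$

The values lie in $(0,1)$, and the weights are positive and sum to 1. If $d_{num}>3$, we repeat the third attribute and divide its weight among the copies.

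**Lemma 1.** *User $k$ ranks $p_k$ first and the other tuples in increasing order of index.*

Intuitively, user $k$ charges $p_j$ a penalty proportional to $\phi(3^{j-k})$, where $\phi(x)=x(x-1)^2$. This cubic vanishes at $x=1$ and increases along all other powers of 3.

**Example 1.** Table I lists the penalties for $n=4$. Suppose that an algorithm talks to user 1 and $p_3$ is never rejected. User 3 would have given the same answers, so the algorithm cannot stop yet. □

Table I: Penalties $\phi(3^{j-k})$, rounded

| User $k$ | $p_1$ | $p_2$ | $p_3$ | $p_4$ | Ranking |
|---|---|---|---|---|---|
| 1 | 0 | 12 | 576 | 18252 | $p_1,p_2,p_3,p_4$ |
| 2 | 0.148 | 0 | 12 | 576 | $p_2,p_1,p_3,p_4$ |
| 3 | 0.088 | 0.148 | 0 | 12 | $p_3,p_1,p_2,p_4$ |
| 4 | 0.034 | 0.088 | 0.148 | 0 | $p_4,p_1,p_2,p_3$ |

Theorem 1 also shows that the $O(n)$ guarantee of algorithm *GE-Graph* [1, Theorem 3] is optimal as a function of $n$ when $d_{num}\ge3$. The construction uses numbers with $O(n)$ ternary digits, as the model of [1] permits. It makes no claim about data of bounded precision.

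## IV. ISM without Numerical Attributes

A *group* is the set of tuples sharing a value of the first categorical attribute. The *tail* of a tuple is the list of its other categorical values. There are $s_1$ groups and at most $P$ tails. When $d_{num}=0$, a question within a group compares two tails, and its answer holds in every group.

### A. Algorithms

***SP-Tree*** [1] handles levels $i=d_{cat},\dots,1$ in turn. At level $i$, it scans all pairs $\{X,Y\}$ of lists of values that remaining tuples take on attributes $i,\dots,d_{cat}$. If two remaining tuples agree on the first $i-1$ attributes and end in $X$ and $Y$, it shows one such pair to the user. It then removes the inferior tuple from every such pair. Its derivation rules may remove further inferior tuples, which does not affect our analysis.

***Group-Sort***, our alternative, keeps a record of comparisons between tails. It processes the groups one at a time:

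1. Discard each tuple whose tail is recorded as worse than another tail of the group.
2. Sort the remaining tuples of the group by binary insertion.
3. Record the order of every pair of their tails, and keep the best tuple.

Finally, it finds the best of the kept tuples with $s_1-1$ questions. Intuitively, sorting $k$ tuples costs about $k\log k$ questions but settles $\binom k2$ pairs of tails.

### B. Analysis

**Lemma 2.** *Every dataset, with any $d_{num}\ge0$, has $Q(\mathcal D)\ge s_1-1$.*

**Theorem 2.** *Let $d_{num}=0$. Both algorithms solve ISM, and*

*(a) SP-Tree asks at most $s_1-1+\binom P2$ questions;*

*(b) Group-Sort asks at most $s_1-1+2s_1^{1/4}P^{3/2}$ questions.*

Part (a) is Theorem 2 of [1] with explicit constants.

**Corollary 2.** *Consider any family of cardinalities with $s_1\ge2$, and let $d_{num}=0$. The maximum of $Q(\mathcal D)$ over datasets with these cardinalities is $\Theta(s_1+P^2)$ if and only if $P^2=O(s_1)$. In that case, SP-Tree is optimal up to a constant factor on every such dataset.*

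**Example 2.** For two attributes with $s$ values each, $s_1+P^2$ exceeds $s^2$, but *Group-Sort* asks only $O(s^{7/4})$ questions. □

## V. ISM with Few Numerical Attributes

**Theorem 3.**

*(a) Let $d_{num}=2$, and fix the categorical values of $n$ tuples arbitrarily. Their numerical values can be chosen so that $Q(\mathcal D)\ge\max\{s_1-1,\log_2n\}$.*

*(b) Every dataset with $d_{num}\le2$ has $Q(\mathcal D)\le s_1P\,(1+\lceil\log_2n\rceil)$.*

Part (a) gives (1) up to a constant factor when $P^2=O(s_1)$, which is the range of the construction in [1]. For part (b), take $s_1=2$ and $n=2P^2$. Then $O(P\log P)$ questions suffice, while (1) exceeds $P^2$. Hence the condition $d_{num}\ge3$ cannot be weakened in Theorem 1 or Corollary 1.

## VI. Conclusion

The lower bound for ISM follows from one dataset with three numerical attributes on which $n-1$ questions are needed. With categorical attributes only, $s_1+P^2$ is the correct order exactly when $P^2=O(s_1)$. We have not determined the correct order for the other cardinalities in that case.

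## Appendix: Proofs

### A. The Lower Bound

**Proof of Lemma 1.** The categorical attributes contribute the same utility to all tuples. The numerical contribution for $p_j$, multiplied by $(1+t_k)^2$, is

$$t_k^2(1-t_j)+2t_kt_j^2+(1-t_j^3)\;=\;1+t_k^2-t_j(t_j-t_k)^2 .$$

The last term is $t_j(t_j-t_k)^2=t_k^3\,\phi(3^{j-k})$, where $\phi(x)=x(x-1)^2$. So user $k$ ranks the tuples by increasing $\phi(3^{j-k})$. This value is zero for $j=k$ and positive otherwise, so $p_k$ comes first.

Since $\phi'(x)=(x-1)(3x-1)$, the function $\phi$ is strictly increasing on $(0,\frac13]$ and on $[3,\infty)$. Also $\phi(\frac13)=\frac4{27}<12=\phi(3)$. Thus $\phi(3^{j-k})$ strictly increases with $j$ over all $j\ne k$. □

**Proof of Theorem 1.** Comparing each tuple with the best so far gives $Q(\mathcal D)\le n-1$.

Suppose that an algorithm asks user 1 fewer than $n-1$ questions. Each question rejects one tuple, so some $p_k$ with $k\ge2$ is never rejected. By Lemma 1, user $k$ answers each of these questions as user 1 did: the two users agree on pairs without $p_k$, and both choose $p_k$ in the asked pairs that contain it. The algorithm therefore runs identically for both users and returns the same tuple. But their favorites are $p_1$ and $p_k$, so it fails for one of them. □

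**Proof of Corollary 1.** Since $n\ge\max_is_i$, we can assign categorical values so that all of them occur. Apply Theorem 1, and use $\log_2m\le m-1$ for the positive integer $m=n-s_1-P^2$. □

*Remark.* Randomization does not avoid the bound. Suppose that an algorithm errs with probability at most $\delta$ for each user, and run it on users 1 and $k\ge2$ with the same random bits. If user 1 never rejects $p_k$, the two runs coincide and one of them errs. So user 1 rejects $p_k$ with probability at least $1-2\delta$. Summing over $k$, user 1 is asked at least $(1-2\delta)(n-1)$ questions in expectation.

### B. The Remaining Results

**Proof of Lemma 2.** Take any user without ties, which a generic choice of $g$ and $u$ provides. Let $M>0$ exceed all of this user's utility differences, and let $A_1,\dots,A_{s_1}$ be the values of the first attribute.

Define user 1 by adding $(s_1-j)M$ to $g(A_j)$ for each $j$. This user ranks the groups as consecutive blocks in order of index. Define user $k\ge2$ by further adding $s_1M$ to $g(A_k)$. This moves block $k$ to the top and changes nothing else.

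If user 1 is asked fewer than $s_1-1$ questions, some group $k\ge2$ has no rejected tuple. User $k$ then gives the same answers but has a different favorite. □

**Proof of Theorem 2.** (a) At a level $i\ge2$, a question shows two tuples of one group, with tails $x\ne y$, say. If any group has remaining tuples with tails $x$ and $y$, these agree on the first $i-1$ attributes and end in the two lists just compared. So one of them is removed. Hence no pair of tails is asked twice, and the levels $i\ge2$ use at most $\binom P2$ questions in total.

Level 2 scans all pairs of tails, so at most one tuple per group enters level 1. (If $d_{cat}=1$, the groups are singletons from the start.) At level 1, every question removes a tuple until one is left, which takes at most $s_1-1$ questions. The favorite is never removed, so it is the tuple left.

(b) Every recorded comparison is true, so the best tuple of each group survives step 1. This proves correctness.

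Let $k_a\ge1$ tuples of group $a$ survive step 1. No pair of their tails is recorded yet, since otherwise the worse tuple would have been discarded. Step 3 then records all these pairs. Therefore $\sum_a\binom{k_a}2\le\binom P2$, and so $\sum_a(k_a-1)^2\le P^2$.

Binary insertion sorts $k$ tuples with at most $(k-1)\lceil\log_2k\rceil\le2(k-1)^{3/2}$ questions. By Hölder's inequality,

$$\sum_a(k_a-1)^{3/2}\le s_1^{1/4}\Big(\sum_a(k_a-1)^2\Big)^{3/4}\le s_1^{1/4}P^{3/2}.$$

The final stage adds $s_1-1$ questions. □

**Proof of Corollary 2.** If $P^2=O(s_1)$, then Lemma 2 and Theorem 2(a) show that both $Q(\mathcal D)$ and the worst-case cost of *SP-Tree* are $\Theta(s_1)=\Theta(s_1+P^2)$ on every dataset. Otherwise, $r=s_1/P^2$ tends to 0 along a subsequence of the family. There, Theorem 2(b) gives $Q(\mathcal D)\le(r+2r^{1/4})P^2=o(s_1+P^2)$. □

**Proof of Theorem 3.** (a) Keep $t_j=3^{j-n-1}$ and give $p_j$ the numerical values $(t_j,1-t_j^2)$. Let user $k$ have $g\equiv1$ and $u=(2t_k,1)/(1+2t_k)$. Since

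$$2t_kt_j+1-t_j^2=1+t_k^2-(t_j-t_k)^2,$$

this user's favorite is $p_k$. A tie between $p_i$ and $p_j$ with $i\ne j$ would require $t_i+t_j=2t_k$. This is impossible, because the larger of $t_i,t_j$ would exceed $t_k$ and hence be at least $3t_k$.

The algorithm's binary decision tree thus has at least $n$ leaves, and so has depth at least $\log_2n$. Lemma 2 gives the other bound.

(b) Divide $\mathcal D$ into at most $s_1P$ classes of tuples with identical categorical values. If $d_{num}\le1$, the best tuple of each class is known without questions.

If $d_{num}=2$, the best tuple of a class is a vertex of the upper-right boundary of its convex hull. From left to right, the slopes $\sigma$ of the edges of this boundary decrease. The change in utility along an edge has the sign of $u[1]+u[2]\sigma$, so utility first rises and then falls, where either part may be empty. Binary search on the edges finds the peak with at most $\lceil\log_2n\rceil$ questions.

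Fewer than $s_1P$ further questions select the best of the class winners. □
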